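\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A Short Proof of the Partial Exponential Turnpike Theorem for Linear Systems with Strongly Convex Costs}
\author{Claude}
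\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Sun and Yuan established a partial exponential turnpike theorem for finite-dimensional linear systems with constant coefficients, unconstrained controls, a free terminal state, and a $C^2$ strongly convex stage cost. The system need not be stabilizable, and the theorem applies to an explicit set of feasible initial states. We give a short, self-contained proof of their estimates for the state, the control, and the optimal value, and of the necessity of feasibility. After a reduction to a stable system, one convexity inequality gives bounds that are uniform in the horizon. The exponential estimate then follows by subtracting two Lyapunov functions. The proof does not need the additional hypothesis on the mixed second derivatives of the cost under which the control estimate was known.

\medskip
\noindent{\bf Key words.} Linear--convex optimal control, exponential turnpike property, stabilizable subspace, Lyapunov function.

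\medskip
\noindent{\bf MSC codes.} 49K15, 49N05, 93C05.

\section{Introduction}

An optimal control problem has the turnpike property if, over a long horizon, its solutions stay near a steady pair outside two short boundary layers. The notion comes from mathematical economics and owes its name to Dorfman--Samuelson--Solow \cite{DSS}. In its exponential form, it says how accurately a static optimization problem predicts the solution of the dynamic one at each time.

\medskip

Exponential estimates have been obtained from the hyperbolicity of the optimality system \cite{PZ,TZ}, from comparison arguments \cite{LW}, and, more recently, from flatness \cite{FLT} and from sensitivity analysis in discrete time \cite{PCG}; see the surveys \cite{FG,TZs}. Most such results assume controllability or stabilizability, and many are local unless the cost is quadratic. Pighin--Sakamoto \cite{PS} weakened the structural assumptions in the linear--quadratic case. Sun--Yuan \cite{SY} treated an arbitrary linear system with a strongly convex cost. In that setting the property is \emph{partial}: it may hold at some initial states and fail at others, and the steady pair may depend on the initial state.

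\medskip

To state their problem, let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $b\in\R^n$. The state equation and the cost are
\begin{gather}
\dot X(t)=AX(t)+Bu(t)+b,\quad t\in[0,T],\qquad X(0)=x,\label{state}\\
J_T(x;u)\deq\int_0^T f(X(t),u(t))\,dt.\label{cost}
\end{gather}

\noindent{\bf Problem (LC)$_T$.} Minimize $J_T(x;u)$ over $u\in\sU[0,T]\deq L^2(0,T;\R^m)$.

\medskip

Denote the optimal value by $V_T(x)$ and the optimal pair by $(\bar X_T,\bar u_T)$. The \emph{exponential turnpike property} holds at $x$ if, for some pair $(x^*,u^*)$, some $K,\lambda>0$, and all $T>0$,
\begin{equation}\label{ETP}
|\bar X_T(t)-x^*|+|\bar u_T(t)-u^*|\les K\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big],\quad\text{a.e. }t\in[0,T].
\end{equation}
The weaker \emph{integral turnpike property} is
\begin{equation}\label{ITP}
\lim_{T\to\infty}\frac1T\int_0^T\Big[|\bar X_T(t)-x^*|^2+|\bar u_T(t)-u^*|^2\Big]dt=0.
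\end{equation}

Sun and Yuan show that \eqref{ITP} forces $x$ into an explicit set of feasible states, recalled in Section~\ref{sec:nec}. For feasible $x$ and $C^2$ strongly convex $f$, they prove that $V_T(x)-Tf(x^*,u^*)$ is bounded and that the state satisfies \eqref{ETP}, where $(x^*,u^*)$ solves a static problem \cite[Theorems 5.4 and 5.6]{SY}. They obtain \eqref{ETP} for the control \cite[Theorem 5.7]{SY} under the further hypothesis
\begin{equation}\label{A3}
\sup_{|\xi|\les r,\ \nu\in\R^m}\big|f_{xu}(\xi,\nu)f_{uu}(\xi,\nu)^{-1}\big|<\infty,\quad\forall r>0.
\end{equation}
Their proof, the only one we know at this generality, builds on Lou--Wang \cite{LW}. It estimates the state by an induction over nested intervals, using competitors constructed from controllability Gramians. A second argument handles the control, by means of the maximum principle, a global inverse function theorem, and observability inequalities.

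\medskip

The purpose of this paper is to prove the same estimates directly. The proof has three parts.
\begin{enumerate}[(i)]
\item In Section~\ref{sec:nec}, we show that $x$ is feasible exactly when $Ax+b$ lies in the stabilizable subspace of $(A,B)$, and that \eqref{ITP} requires this (Propositions~\ref{prop:feas} and~\ref{prop:nec}).
\item In Section~\ref{sec:steady}, for feasible $x$ and $C^2$ strongly convex $f$, we center the problem at the steady pair and restrict it to that subspace. A feedback makes the restricted system stable.
\item In Section~\ref{sec:exp}, under the same assumptions, we prove the value estimate (Theorem~\ref{thm:value}) and then \eqref{ETP} for the state and the control together (Theorem~\ref{thm:main}). Hypothesis \eqref{A3} is not used.
\end{enumerate}
We use no result of \cite{SY} or \cite{LW}, and none of the tools just listed. From control theory we need only the Kalman decomposition and pole placement. The optimality system is derived in the course of the proof. Remark~\ref{rem:credit} records the origin of the ideas we borrow.

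\section{Preliminaries}

A linear map $M$ of a Euclidean space into itself is \emph{stable} if all its eigenvalues have negative real part. In that case $M$ is invertible and $e^{tM}$ decays exponentially as $t\to\infty$. The letter $K$ stands for positive constants that may change from line to line. They may depend on $A,B,b,f$, and $x$, but never on $t$ or $T$.

\medskip

Let $P=(P_1,P_2)$ be an orthogonal matrix such that the $k$ columns of $P_1$ span $\im(B,AB,\dots,A^{n-1}B)$. The Kalman decomposition (see \cite{TSH}) reads
\[
P^\top AP=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad
P^\top B=\begin{pmatrix}B_1\\0\end{pmatrix},
\]
with $(A_{11},B_1)$ controllable. In particular,
\begin{equation}\label{quot}
P_2^\top A=A_{22}P_2^\top,\qquad P_2^\top B=0.
\end{equation}
Let $\sG_1\subseteq\R^{n-k}$ be the stable subspace of $A_{22}$, that is, the set of real vectors in the sum of its generalized eigenspaces for eigenvalues with negative real part. Put $\sG_2\deq\ker A_{22}$. The \emph{stabilizable subspace} of $(A,B)$ is
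\[
\sS\deq\{y\in\R^n:P_2^\top y\in\sG_1\}.
\]
The following property of $\sS$ is standard.

\begin{lemma}\label{lem:S}
We have $A\sS\subseteq\sS$ and $\im B\subseteq\sS$. Moreover, there is $F\in\R^{m\times n}$ such that $M\deq(A+BF)|_{\sS}$ is stable.
\end{lemma}

\begin{proof}
The inclusions follow from \eqref{quot}. Since $(A_{11},B_1)$ is controllable, the pole-placement theorem provides $F_1$ with $A_{11}+B_1F_1$ stable. Take $F=F_1P_1^\top$. In the coordinates $P^\top y\in\R^k\times\sG_1$, the map $M$ is block triangular, with stable diagonal blocks $A_{11}+B_1F_1$ and $A_{22}|_{\sG_1}$.
\end{proof}

We fix $F$ and $M$ from now on. The space $\sS$ carries the inner product of $\R^n$, and $M^\top$ denotes the adjoint of $M$ in $\sS$.

\section{A necessary condition for turnpike properties}\label{sec:nec}

We keep the assumption labels of \cite{SY}.

\medskip
\noindent{\bf (A1)} There is $c\in\R^{n-k}$ with $A_{22}c=P_2^\top b$.
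\medskip

Since $\ker P_2^\top\subseteq\im(A,B)$, \eqref{quot} shows that (A1) is equivalent to $b\in\im(A,B)$. As in \cite{SY}, an initial state is called \emph{feasible} if (A1) holds and the state belongs to
\[
\sX\deq\{x\in\R^n:P_2^\top x+c\in\sG_1\oplus\sG_2\}.
\]
These two requirements combine into one.

\begin{proposition}\label{prop:feas}
A state $x\in\R^n$ is feasible if and only if $Ax+b\in\sS$.
\end{proposition}

\begin{proof}
The matrix $A_{22}$ maps $\sG_1$ bijectively onto itself. By \eqref{quot}, $Ax+b\in\sS$ means that $A_{22}P_2^\top x+P_2^\top b\in\sG_1$. As $\sG_1\subseteq\im A_{22}$, this implies (A1). Under (A1), it says that $A_{22}(P_2^\top x+c)\in A_{22}\sG_1$, that is, $P_2^\top x+c\in\sG_1\oplus\ker A_{22}$.
\end{proof}

The next result shows that no other initial states need be considered. It is not used in the proof of the estimates.

\begin{proposition}\label{prop:nec}
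If \eqref{ITP} holds at $x$ for some pair $(x^*,u^*)$, then $x$ is feasible.
\end{proposition}

\begin{proof}
By \eqref{quot}, the function $Y\deq P_2^\top(\bar X_T-x^*)$ solves $\dot Y=A_{22}Y+P_2^\top(Ax^*+b)$ with $Y(0)=P_2^\top(x-x^*)$. It is therefore the restriction of a single function on $[0,\infty)$, and
\[
\frac1T\int_0^T|Y|^2dt\to0,\qquad \dot Y(t)=e^{tA_{22}}\eta,\quad\text{where }\eta\deq P_2^\top(Ax+b).
\]
All translates of $Y$ solve $\ddot Y=A_{22}\dot Y$. The solutions of this equation on $[0,1]$ form a finite-dimensional space, on which differentiation is bounded in the $L^2$ norm. Hence $\int_j^{j+1}|\dot Y|^2dt\les K\int_j^{j+1}|Y|^2dt$ with $K$ independent of $j$. Summing over $j$, we find that $\eta$ belongs to
\[
\mathscr N\deq\Big\{\zeta\in\mathbb C^{n-k}:\lim_{T\to\infty}\frac1T\int_0^T|e^{tA_{22}}\zeta|^2dt=0\Big\}.
\]
This is an $A_{22}$-invariant subspace, and it contains no eigenvector whose eigenvalue has nonnegative real part. Thus all eigenvalues of $A_{22}|_{\mathscr N}$ have negative real part, so $\eta\in\sG_1$. Now apply Proposition~\ref{prop:feas}.
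\end{proof}

\section{The steady pair and the reduced problem}\label{sec:steady}

Let $x$ be feasible, and let $Q_2$ be the projection of $\sG_1\oplus\sG_2$ onto $\sG_2$ along $\sG_1$. The static problem of \cite{SY} is posed on the set
\[
\sV_x\deq\big\{(\xi,\nu)\in\R^n\times\R^m: A\xi+B\nu+b=0,\ P_2^\top\xi+c=Q_2(P_2^\top x+c)\big\}.
\]

\noindent{\bf Problem (O).} Minimize $f$ over $\sV_x$. The optimal value is denoted by $V^*(x)$.

\medskip

Our only assumption on the cost is the following.

\medskip
\noindent{\bf (A2)} $f\in C^2(\R^n\times\R^m)$, and $\nabla^2f\ges\delta I$ everywhere for some $\delta>0$.

\begin{proposition}\label{prop:solv}
Let {\rm(A2)} hold. Then Problem {\rm(LC)}$_T$ has a unique solution for all $x\in\R^n$ and $T>0$. If $x$ is feasible, then
\begin{equation}\label{Vx}
\sV_x=\{(\xi,\nu):A\xi+B\nu+b=0,\ x-\xi\in\sS\},
\end{equation}
and Problem {\rm(O)} has a unique solution $(x^*,u^*)$.
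\end{proposition}

\begin{proof}
By (A2), $f(\xi,\nu)\ges\frac\delta4(|\xi|^2+|\nu|^2)-K$. So the functional $J_T(x;\cdot):\sU[0,T]\to(-\infty,\infty]$ is coercive and, by Fatou's lemma, lower semicontinuous. It is finite at $0$, convex, and strictly convex where finite. Such a functional on a Hilbert space has exactly one minimizer.

If $A\xi+B\nu+b=0$, then $P_2^\top\xi+c\in\sG_2$ by \eqref{quot}. This vector equals $Q_2(P_2^\top x+c)$ exactly when it differs from $P_2^\top x+c$ by an element of $\sG_1$, which gives \eqref{Vx}. Since $Ax+b\in\sS$, we may set $\eta=-M^{-1}(Ax+b)\in\sS$, and then $(x+\eta,F\eta)\in\sV_x$. Thus $\sV_x$ is a nonempty affine space, on which the coercive, strictly convex function $f$ has exactly one minimizer.
\end{proof}

Still assuming (A2) and that $x$ is feasible, we introduce the variables
\[
y\deq X-x^*,\qquad v\deq u-u^*-Fy.
\]
By \eqref{Vx}, $y_0\deq x-x^*$ lies in $\sS$. By Lemma~\ref{lem:S}, $y$ then stays in $\sS$ for every control, and \eqref{state} becomes
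\begin{equation}\label{red}
\dot y=My+Bv,\qquad y(0)=y_0.
\end{equation}
The map $u\mapsto v$ is a bijection of $\sU[0,T]$; its inverse is obtained by solving \eqref{red}.

Again by \eqref{Vx}, the function $(y,v)\mapsto f(x^*+y,u^*+Fy+v)$ on $\sS\times\R^m$ attains its minimum over the subspace $\{My+Bv=0\}$ at the origin. Its differential at the origin vanishes on that subspace, and so has the form $(y,v)\mapsto\ip{\ell}{My+Bv}$ for some $\ell\in\sS$. Define
\[
g(y,v)\deq f(x^*+y,u^*+Fy+v)-V^*(x)-\ip{\ell}{My+Bv},\quad(y,v)\in\sS\times\R^m.
\]
Since the linear map $(y,v)\mapsto(y,Fy+v)$ is injective, there is $\mu>0$ such that
\begin{equation}\label{g}
g(0)=0,\qquad\nabla g(0)=0,\qquad\nabla^2g\ges\mu I.
\end{equation}
By \eqref{red}, the cost takes the form
\begin{equation}\label{rot}
J_T(x;u)-TV^*(x)=\int_0^Tg(y,v)\,dt+\ip{\ell}{y(T)-y_0}.
\end{equation}

\section{The exponential turnpike property}\label{sec:exp}

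Let (A1)--(A2) hold and fix $x\in\sX$. From now on $z=(y,v)$ denotes the \emph{optimal} pair on $[0,T]$ in the new variables, and
\[
q(t)\deq\nabla g(z(t)),\qquad D(t)\deq\ip{q(t)}{z(t)}.
\]
By \eqref{g} and convexity,
\begin{equation}\label{D}
0\les g(z)\les D,\qquad \mu|z|^2\les D.
\end{equation}
Dropping the term $g(z)\ges0$ from $g(\zeta)\ges g(z)+\ip{q}{\zeta-z}$, we also get
\begin{equation}\label{key}
\ip{q}{\zeta}\les D+g(\zeta),\quad\forall\zeta\in\sS\times\R^m.
\end{equation}
This inequality takes the place of a growth condition on $f$. We use it first to bound the state and later to bound the adjoint.

\begin{lemma}\label{lem:bound}
Let {\rm(A1)--(A2)} hold and let $x\in\sX$. If $\tilde z=(\tilde y,\tilde v)$ solves \eqref{red} with $\tilde v$ bounded and measurable, then $\ip{q}{z-\tilde z}$ is integrable and
\begin{equation}\label{VI}
\int_0^T\ip{q}{z-\tilde z}\,dt\les\ip{\ell}{\tilde y(T)-y(T)}.
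\end{equation}
Moreover,
\begin{equation}\label{bound}
\max_{[0,T]}|y|+\int_0^TD\,dt\les K,\quad\forall T>0.
\end{equation}
\end{lemma}

\begin{proof}
For $0<\theta\les1$, the pair $z+\theta(\tilde z-z)$ solves \eqref{red}. By optimality and \eqref{rot},
\[
\int_0^T\frac{g(z)-g(z+\theta(\tilde z-z))}{\theta}\,dt\les\ip{\ell}{\tilde y(T)-y(T)}.
\]
At $\theta=1$ the integrand is integrable, because the optimal cost is finite and $\tilde z$ is bounded. By convexity it increases to $\ip{q}{z-\tilde z}$ as $\theta\downarrow0$. Monotone convergence gives the first assertion.

Now take $\tilde z(t)=(e^{tM}y_0,0)$. This pair decays exponentially, and $g$ is locally Lipschitz with $g(0)=0$, so $\int_0^\infty g(2\tilde z)\,dt<\infty$. With $\zeta=2\tilde z$, inequality \eqref{key} reads $D\les2\ip{q}{z-\tilde z}+g(2\tilde z)$. Hence, by \eqref{VI},
\begin{equation}\label{intD}
\int_0^TD\,dt\les K\big(1+|y(T)|\big).
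\end{equation}
On the other hand, \eqref{red} and \eqref{D} give
\begin{equation}\label{dy}
\frac{d}{dt}|y|^2\les K|z|^2\les KD.
\end{equation}
Therefore $\max|y|^2\les K(1+\max|y|)$. This bounds $\max|y|$, and \eqref{intD} completes the proof.
\end{proof}

The value estimate follows at once.

\begin{theorem}\label{thm:value}
Let {\rm(A1)--(A2)} hold and let $x\in\sX$. Then there is $K>0$ such that
\[
|V_T(x)-TV^*(x)|\les K,\quad\forall T>0.
\]
\end{theorem}

\begin{proof}
Insert $0\les g(z)\les D$ and \eqref{bound} into \eqref{rot}.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{thm:main}
Let {\rm(A1)--(A2)} hold, let $x\in\sX$, and let $(x^*,u^*)$ solve Problem {\rm(O)}. Then there are $K,\lambda>0$ such that, for every $T>0$,
\begin{alignat*}{2}
|\bar X_T(t)-x^*|&\les K\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big],&\quad&\forall t\in[0,T],\\
|\bar u_T(t)-u^*|&\les K\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big],&&\text{a.e. }t\in[0,T].
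\end{alignat*}
\end{theorem}

\begin{proof}
Write $q=(g_y(z),g_v(z))$. Relations that involve $v$ or a time derivative are understood almost everywhere.

\medskip
\emph{Step 1. The adjoint is bounded.} Maximizing over unit vectors $\zeta$ in \eqref{key} gives
\begin{equation}\label{q}
|q|\les D+K.
\end{equation}
In particular $q$ is integrable, and we may define
\[
p(t)\deq e^{(T-t)M^\top}\ell+\int_t^Te^{(s-t)M^\top}g_y(z(s))\,ds.
\]
This function is absolutely continuous, with
\begin{equation}\label{adj}
\dot p=-M^\top p-g_y(z),\qquad p(T)=\ell.
\end{equation}
The kernel $e^{sM^\top}$ is both bounded and integrable on $[0,\infty)$. So \eqref{q} and \eqref{bound} yield $|p|\les K$ on $[0,T]$.

\medskip
\emph{Step 2. The control is bounded.} For $\tilde z$ as in Lemma~\ref{lem:bound}, integrating the derivative of $\ip{p}{\tilde y-y}$ gives
\[
\ip{\ell}{\tilde y(T)-y(T)}=\int_0^T\Big[\ip{g_y(z)}{y-\tilde y}-\ip{B^\top p}{v-\tilde v}\Big]dt.
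\]
In terms of the integrable function $r\deq g_v(z)+B^\top p$, inequality \eqref{VI} thus becomes
\[
\int_0^T\ip{r}{v-\tilde v}\,dt\les0,
\]
and the integral converges absolutely. The choice $\tilde v=0$ shows that $\ip{r}{v}$ is integrable. The choice $\tilde v=-jr/|r|$, with $\tilde v=0$ where $r=0$, gives $\int_0^T\ip{r}{v}\,dt+j\int_0^T|r|\,dt\les0$ for all $j>0$. Hence $r=0$, that is,
\begin{equation}\label{stat}
g_v(z)=-B^\top p.
\end{equation}
The map $\nabla g$ is Lipschitz on bounded sets and vanishes at $0$. Since $|y|\les K$, strong convexity and \eqref{stat} give
\begin{equation}\label{v}
\mu|v|\les|g_v(y,v)-g_v(y,0)|\les K\big(|p|+|y|\big).
\end{equation}
Thus $|z|\les K$, and the same Lipschitz property gives $|q|^2\les K|z|^2\les KD$.

\medskip
\emph{Step 3. Two Lyapunov functions.} The operator $\Pi\deq\int_0^\infty e^{sM}e^{sM^\top}ds$ on $\sS$ is positive definite and satisfies $M\Pi+\Pi M^\top=-I$. By \eqref{red}, \eqref{adj}, \eqref{stat}, and $|q|^2\les KD$,
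\begin{equation}\label{dp}
\frac{d}{dt}\ip{p}{y}=-D,\qquad
\frac{d}{dt}\ip{\Pi p}{p}=|p|^2-2\ip{\Pi p}{g_y(z)}\ges\frac12|p|^2-KD.
\end{equation}
For $N>0$, set
\[
\Phi_+\deq N\ip{p}{y}-\ip{\Pi p}{p}+|y|^2,\qquad
\Phi_-\deq N\ip{p}{y}-2\ip{\Pi p}{p}.
\]
By \eqref{dy} and \eqref{dp}, $\dot\Phi_\pm\les-(N-K)D-\frac12|p|^2$, with $K$ independent of $N$. Since $D\ges\mu|y|^2$, we can fix $N$, independently of $T$, so that
\[
\dot\Phi_\pm\les-\frac12\big(|y|^2+|p|^2\big).
\]
Both $\Phi_+$ and $\Phi_-$ are now fixed quadratic forms in $(y,p)$. Hence $\dot\Phi_\pm\les-2\lambda|\Phi_\pm|$ for some $\lambda>0$ independent of $T$. It follows that $e^{2\lambda t}\Phi_+(t)$ and $e^{-2\lambda t}\Phi_-(t)$ are nonincreasing, and therefore
\[
|y(t)|^2+\ip{\Pi p(t)}{p(t)}=\Phi_+(t)-\Phi_-(t)\les e^{-2\lambda t}\Phi_+(0)-e^{-2\lambda(T-t)}\Phi_-(T).
\]
By \eqref{bound} and Step 1, $|\Phi_+(0)|+|\Phi_-(T)|\les K$. Consequently,
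\[
|y(t)|+|p(t)|\les K\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big],\quad\forall t\in[0,T].
\]
By \eqref{v}, $v$ obeys the same bound almost everywhere. Since $\bar X_T-x^*=y$ and $\bar u_T-u^*=Fy+v$, the theorem follows.
\end{proof}

Together with Section~\ref{sec:nec}, this gives the full characterization.

\begin{corollary}
Let {\rm(A2)} hold. For $x\in\R^n$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item {\rm(A1)} holds and $x\in\sX$, that is, $Ax+b\in\sS$;
\item the exponential turnpike property \eqref{ETP} holds at $x$;
\item the integral turnpike property \eqref{ITP} holds at $x$.
\end{enumerate}
In that case the steady pair is the unique solution of Problem {\rm(O)}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), integration gives (ii)$\Rightarrow$(iii), and Proposition~\ref{prop:nec} gives (iii)$\Rightarrow$(i). By the triangle inequality in $L^2$, at most one pair $(x^*,u^*)$ can satisfy \eqref{ITP}.
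\end{proof}

\begin{remark}
It is stated in \cite{SY}, before assumption (A3) there and without an example, that (A2) alone does not in general give the estimate for the control. Theorem~\ref{thm:main} shows that it does at every feasible initial state. This is a strict improvement, because (A3), which is \eqref{A3} above, does not follow from (A2). Indeed, let $\chi$ be smooth and convex on $\R$, zero on $(-\infty,-1]$ and affine on $[1,\infty)$, with $\chi''(0)=1$. The locally finite sum
\[
f(\xi,\nu)=\xi^2+\nu^2+\sum_{j\ges1}\chi(\nu+j\xi-j^2),\quad(\xi,\nu)\in\R^2,
\]
satisfies (A2), whereas $f_{xu}(0,j^2)/f_{uu}(0,j^2)=j/3$ for every $j\ges1$.
\end{remark}

\begin{remark}\label{rem:credit}
The feasible set, its necessity, Problem (O), and the estimates are due to Sun--Yuan \cite{SY}, apart from the removal of \eqref{A3}. Several devices in the present proof are also known. The stabilizable subspace belongs to geometric control theory \cite{TSH}, and \eqref{rot} is the rotated cost of the dissipativity approach \cite{FG}. Inequality \eqref{key} is a form of the Fenchel--Young inequality. The monotonicity of $\ip{p}{y}$ in convex problems appears in Rockafellar \cite{R}. The corresponding duality identity is used for long-time estimates by Porretta--Zuazua \cite{PZ} and, in mean field games, by Cardaliaguet--Lasry--Lions--Porretta \cite{CLLP} and Cirant--M\'esz\'aros \cite{CM}. Indefinite quadratic forms with a definite derivative are a classical criterion for exponential dichotomy \cite{C}. What this paper adds is their combination. After the reduction to $\sS$, inequality \eqref{key} bounds the state, the adjoint, and the control with no growth assumption, and the difference $\Phi_+-\Phi_-$ gives the pointwise estimate with no iteration.
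\end{remark}

\begin{thebibliography}{99}

\bibitem{CLLP} P.~Cardaliaguet, J.-M.~Lasry, P.-L.~Lions, and A.~Porretta, \emph{Long time average of mean field games with a nonlocal coupling}, SIAM J. Control Optim., 51 (2013), pp.~3558--3591.

\bibitem{CM} M.~Cirant and A.~R.~M\'esz\'aros, \emph{Long time behavior and stabilization for displacement monotone mean field games}, preprint, 2024.

\bibitem{C} W.~A.~Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Math. 629, Springer, 1978.

\bibitem{DSS} R.~Dorfman, P.~A.~Samuelson, and R.~M.~Solow, \emph{Linear Programming and Economic Analysis}, McGraw-Hill, 1958.

\bibitem{FG} T.~Faulwasser and L.~Gr\"une, \emph{Turnpike properties in optimal control: An overview of discrete-time and continuous-time results}, in Numerical Control: Part A, Handb. Numer. Anal. 23, Elsevier, 2022; arXiv:2011.13670.

\bibitem{FLT} M.~Fliess, C.~Lobry, and E.~Tr\'elat, \emph{A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems}, arXiv:2604.05511, 2026.

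\bibitem{LW} H.~Lou and W.~Wang, \emph{Turnpike properties of optimal relaxed control problems}, ESAIM Control Optim. Calc. Var., 25 (2019), article 74.

\bibitem{PCG} M.~Pal, C.-Y.~Chiu, and V.~Gupta, \emph{Asymmetric exponential turnpike behavior in nonlinear optimal control through localized boundary sensitivity}, arXiv:2612.36531, 2026.

\bibitem{PS} D.~Pighin and N.~Sakamoto, \emph{The turnpike with lack of observability}, arXiv:2007.14081, 2020.

\bibitem{PZ} A.~Porretta and E.~Zuazua, \emph{Long time versus steady state optimal control}, SIAM J. Control Optim., 51 (2013), pp.~4242--4273.

\bibitem{R} R.~T.~Rockafellar, \emph{Saddle points of Hamiltonian systems in convex problems of Lagrange}, J. Optim. Theory Appl., 12 (1973), pp.~367--390.

\bibitem{SY} J.~Sun and L.~Yuan, \emph{Partial exponential turnpike phenomenon in linear--convex optimal control}, arXiv:2602.07476, 2026.

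\bibitem{TZ} E.~Tr\'elat and E.~Zuazua, \emph{The turnpike property in finite-dimensional nonlinear optimal control}, J. Differential Equations, 258 (2015), pp.~81--114.

\bibitem{TZs} E.~Tr\'elat and E.~Zuazua, \emph{Turnpike in optimal control and beyond: a survey}, arXiv:2503.20342, 2025.

\bibitem{TSH} H.~L.~Trentelman, A.~A.~Stoorvogel, and M.~Hautus, \emph{Control Theory for Linear Systems}, Springer, 2001.

\end{thebibliography}

\end{document}
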